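# Byzantine Stochastic Gradient Descent at the Operator-Norm Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A master minimizes a smooth convex function on $\mathbb R^d$ using one stochastic gradient per iteration from each of $m$ machines, of which a fraction $\alpha<1/2$ are Byzantine. For gradient noise of norm at most $V$, Alistarh, Allen-Zhu and Li reach error $\varepsilon$ in $\widetilde O\big(\frac1\varepsilon+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2V^2}{\varepsilon^2}\big)$ iterations. We show that the leading cost of the faults is set by the largest variance $\sigma^2$ of the noise in a *single direction*, which can be as small as $V^2/d$. For $\alpha$ bounded away from $1/2$, a one-pass, polynomial-time algorithm needs only
$$\widetilde O\Big(\frac1{\sqrt\varepsilon}+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2\sigma^2}{\varepsilon^2}+\frac{\alpha V}{\varepsilon}\Big)$$
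iterations. All four terms are necessary when $\varepsilon\le\sigma^2/V$. When only $V$ is specified, we determine the minimax rate up to an absolute constant, for every $\alpha<1/2$ and every failure probability below $1/10$. We also extend that result to noise with a finite $p$-th moment.

## 1 Introduction

Averaging stochastic gradients from $m$ machines divides their variance by $m$. This gain is at risk when some machines lie, because a liar can hide a bias inside the noise that honest machines are expected to have.

There are two natural ways to measure that noise.

- TOTAL SIZE: a bound $V$ on the norm of the noise vector. It governs the sampling error when all machines are honest.
- DIRECTIONAL SIZE: a bound $\sigma$ on the standard deviation along any one direction. For isotropic noise, $\sigma$ is of order $V/\sqrt d$.

Alistarh, Allen-Zhu and Li [1] bounded the cost of Byzantine machines in terms of $V$ and proved a lower bound matching up to logarithms. Their hard instance is one-dimensional, so it does not separate the two measures. We show that the leading cost depends on $\sigma$, even when every sample is used once and every step is taken online.

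### 1.1 The Model

We keep the model of [1]. The objective $f(x)=\mathbb E_\xi[f_\xi(x)]$ is convex, but the individual $f_\xi$ need be neither convex nor smooth. In each of $T$ iterations the master announces one point. Each good machine answers with the gradient of a fresh sample at that point. The other $\alpha m$ machines see the whole history, including the current good answers, and reply as they please.

### 1.2 Our Results

In this section the smoothness and the diameter are constants, and $\gamma=1-2\alpha$. The formal statements also cover nonsmooth and strongly convex objectives.

> **Theorem 1** (informal). *Suppose the noise has norm at most $V$ and covariance at most $\sigma^2I$, and $\gamma=\Omega(1)$. With high probability,* `LinkSGD` *reaches error $\varepsilon$ after*
> $$T=\widetilde O\Big(\frac1{\sqrt\varepsilon}+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2\sigma^2}{\varepsilon^2}+\frac{\alpha V}{\varepsilon}\Big)$$
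> *iterations, each taking time $\mathrm{poly}(m,d)$. The hidden factors do not depend on $d$.*

One may always take $\sigma=V$, so Theorem 1 applies to every noise distribution allowed in [1]. It lowers the leading Byzantine term by the factor $V^2/\sigma^2$, which can be as large as $d$. For $\sigma=V$, a simpler version of the algorithm gives the exact rate.

> **Theorem 2** (informal). *Suppose the noise has norm at most $V$. For every $\alpha<1/2$, with probability $1-\delta$, the error after $T$ iterations is*
> $$O\Big(\frac1{T^2}+V\min\Big\{1,\ \sqrt{\frac{\log(1/\delta)}{\gamma mT}}+\alpha\sqrt{\frac{\log(2/\gamma)}{T}}\Big\}\Big).$$
> *Suppose instead that the noise norm only has $p$-th moment at most $V^p$, with $p\ge2$, $\gamma=\Omega(1)$ and $m=\Omega(\log(1/\delta))$. Then the same bound holds with the additional term $V(\alpha/T)^{1-1/p}$.*

> **Theorem 3** (informal). *In sufficiently high dimension, Theorem 1 is optimal up to logarithms for all $\varepsilon\le\sigma^2/V$. Both bounds in Theorem 2 are optimal up to constants.*

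*Remark 1.1.* In [1], the sampling term dominates the Byzantine term only while $m\le1/\alpha^2$. In Theorem 1 it dominates both Byzantine terms while $m\le\min\{V^2/(\alpha\sigma)^2,\ V/(\alpha\varepsilon)\}$. For isotropic noise and small $\varepsilon$, linear speedup therefore extends to $d$ times as many machines.

*Remark 1.2.* The authors of [1] asked for an extension to the bounded-skewness noise of Yin et al. [23]. By Minkowski's inequality, variance at most $V^2$ and coordinatewise absolute skewness at most $S$ imply a third norm moment at most $SV^3$. So the case $p=3$ of Theorem 2 covers such noise.

*Remark 1.3.* We do not claim that the term $\alpha V/\varepsilon$ is optimal for $\varepsilon>\sigma^2/V$. The algorithm takes the problem parameters, including $\sigma$, as input. The workers do the same work as in [1], but the master does more: $O(m^2d)$ per iteration for Theorem 2, and eigenvalue computations for Theorem 1.

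### 1.3 Our Techniques and Algorithms

The master keeps a graph on the machines. Each *link* $\{i,j\}$ tracks the difference between the reports of $i$ and $j$, in which the unknown gradient cancels. Links that fail a test are cut, and a machine is used only while it is linked to a majority. The set used in an iteration is fixed before that iteration's samples are drawn. Discarding good machines therefore causes no bias, which is what removes the logarithms in Theorem 2.

Theorem 1 needs more. The accumulated difference $R_e$ on a good link $e$ has norm about $V\sqrt T$. We must notice a coordinated drift of size $\sigma\sqrt T$ in an unknown direction. We address three issues.

- **Finding the direction.** An online learner tracks the large eigenvalues of $\sum_e(R_eR_e^\top-Q_e)$, where $Q_e$ is the quadratic variation of $R_e$. Good links contribute a martingale to this sum, and this cancellation gives the factor $\alpha^2$ rather than $\alpha$. Each link is charged for what it pays the learner, and is cut when the charge is too high.
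- **Correlated fake noise.** Byzantine reports can inflate the variance terms in a regret bound. We evaluate the tests at the iterates *after* they are updated, and let the thresholds grow with the squared distance travelled. The negative terms in the regret bounds pay for this growth.
- **The last report.** A link may exceed its threshold by a large amount in the iteration in which it is cut. We withdraw that increment from the learner one iteration later, at a second-order cost.

| algorithm | samples per machine | main assumptions | passes |
|---|---|---|---|
| `ByzantineSGD` [1] | $\widetilde O\big(\frac1\varepsilon+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2V^2}{\varepsilon^2}\big)$ | norm bound | one |
| robust $\mu^2$-SGD [7] | $O\big(\frac1\varepsilon+\frac{V^2}{m\varepsilon^2}+\frac{\alpha V^2}{\varepsilon^2}\big)$ | variance bound, smooth samples | one |
| filtered GD [24] | $\widetilde O\big(\frac{d\sigma^2}{m\varepsilon^2}+\frac{\alpha\sigma^2}{\varepsilon^2}\big)$ | covariance bound, smooth samples | many |
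| Theorem 3.7 | $\widetilde O\big(\frac1{\sqrt\varepsilon}+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2\sigma^2}{\varepsilon^2}+\frac{\alpha V}\varepsilon\big)$ | norm and covariance bounds | one |
| Theorem 3.8 | $O\big(\frac1{\sqrt\varepsilon}+\frac{V^2}{m\varepsilon^2}+\frac{\alpha^2V^2}{\varepsilon^2}\big)$ | norm bound | one |

Table 1: Smooth convex objectives, constant confidence, and $\alpha$ below a small constant. In the second row, $V^2$ also includes the variance of the sample smoothness.

### 1.4 Related Work

**Byzantine SGD.** The closest work is [1]. From it we take the idea of testing cumulative statistics, the trimming step, and the restart scheme. Acceleration was anticipated, without proof, in its Remark 1.1. A nonconvex extension appears in [2]. Momentum methods [7, 15] need only bounded variance, and pay $\alpha V^2$ in place of $\alpha^2V^2$. Accelerated methods for heterogeneous data are given in [11, 20].

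**Spectral filtering.** Zhu et al. [24] obtain operator-norm guarantees by robustly aggregating full local gradients at every step. Gao et al. [10] treat individually contaminated samples. Both works allow unbounded noise. Their errors scale with $\sqrt\alpha$, and their methods make repeated passes over the data. Online learning over matrices was used for offline filtering in [8, 12]. Kane et al. [14] filter online, but bound the sum of squared estimation errors. We must also control errors that accumulate in one direction.

**Untrusted batches.** The rate $\alpha/\sqrt T$ for batches of size $T$ appears in Qiao and Valiant [19]. Subtracting a within-batch variance estimate before filtering is an idea from [6, 13]. The matrix $Q_e$ is its martingale counterpart.

**Distributed computing.** Recording pairwise disagreements in a graph is a standard device, as in dispute control [4].

### 1.5 Roadmap

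Section 2 fixes the assumptions and tools. Section 3 proves Theorems 1 and 2. Section 4 adds strong convexity, and Section 5 proves Theorem 3.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the Schatten $q$-norm. The symbol $\lesssim$ hides an absolute constant.

### 2.1 Byzantine Convex Stochastic Optimization

Let $\mathcal X$ be closed, convex, and contained in the ball of radius $D$ around a given $x_0\in\mathcal X$. Fix a minimizer $x^*$ of the convex differentiable function $f$ on $\mathcal X$. We assume that for all $x,y\in\mathcal X$,
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2+2G\|x-y\|.\tag{2.1}$$
This covers $L$-smooth functions (with $G=0$) and $G$-Lipschitz functions (with $L=0$).

An unknown fixed set of $b=\alpha m<m/2$ machines is Byzantine, and the rest form the set $\mathsf{good}$. Let $\mathcal F_k$ be the history through iteration $k$. At the query point $y_k$, a good machine $i$ reports $\nabla f(y_k)+\zeta_{k,i}$. Given $\mathcal F_{k-1}$, these noise vectors are i.i.d. and centered. They satisfy one of the following conditions, again given $\mathcal F_{k-1}$.

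**Assumption 2.1.** $\|\zeta_{k,i}\|\le V$ and $\mathbb E[\zeta_{k,i}\zeta_{k,i}^\top]\preceq\sigma^2I$, where $0<\sigma\le V$.

**Assumption 2.2.** $\mathbb E\|\zeta_{k,i}\|^p\le V^p$, where $2\le p<\infty$.

### 2.2 Useful Inequalities

Below, $X_1,\dots,X_n$ are martingale differences, $S_k=\sum_{t\le k}X_t$, and the hypotheses hold almost surely.

We use Freedman's inequality [9] in this form: if $|X_t|\le c$ and $\sum_t\mathbb E_{t-1}X_t^2\le v$, then $\max_k|S_k|\lesssim\sqrt{vx}+cx$ with probability at least $1-2\exp(-x)$.

**Lemma 2.3.** *Let the $X_t$ be vectors with $\|X_t\|\le c$, $\sum_t\mathbb E_{t-1}\|X_t\|^2\le v$ and $\sum_t\|\mathbb E_{t-1}X_tX_t^\top\|\le v'$. (One may always take $v'=v$.) For $x\ge1$, with probability at least $1-4\exp(-x)$,*
$$\max_k\|S_k\|\lesssim\sqrt v+\sqrt{v'x}+cx.$$

*Proof.* Stop the process when its norm first exceeds $h$, and write $\|S_k\|^2=2\sum_{t\le k}\langle S_{t-1},X_t\rangle+\sum_{t\le k}\|X_t\|^2$. Freedman's inequality bounds the first sum by $O(h(\sqrt{v'x}+cx))$. After centering, it bounds the second by $O(v+c^2x)$. If $h$ is a large constant times the claimed bound, the total is below $h^2$, so the process never stops. □

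The next lemma is a dimension-free form of Tropp's inequality [21], in the spirit of Minsker [17].

**Lemma 2.4.** *Let the $X_t$ be symmetric matrices with $\|X_t\|_F\le c$, and suppose $W=\sum_t\mathbb E_{t-1}X_t^2$ has $\|W\|\le v$. For $x\ge0$ and $y=x+\log(8n)$, we have $\|S_n\|\le2\sqrt{vy}+cy$ with probability at least $1-\exp(-x)$.*

*Proof.* For $0<\theta\le1/c$ we have $\log\mathbb E_{t-1}\exp(\theta X_t)\preceq\theta^2\mathbb E_{t-1}X_t^2$. Lieb's concavity theorem then gives $\mathbb E\operatorname{tr}\exp(\theta S_n-\theta^2W)\le\operatorname{tr}I$, as in [21].

Let $\phi(u)=\exp(u)-1-u\ge0$. Since $\mathbb ES_n=0$,
$$\mathbb E\operatorname{tr}\phi(\theta S_n-\theta^2W)\le\theta^2\,\mathbb E\operatorname{tr}W\le n.$$
If $\lambda_{\max}(S_n)>\theta v+y/\theta$, the trace on the left is at least $\phi(y)\ge\exp(y)/2$. Apply Markov's inequality to $S_n$ and to $-S_n$, with $\theta=\min\{1/c,\sqrt{y/v}\}$. □

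**Fact 2.5** (Pinelis [18]). *If $S$ is a fixed vector and $X$ is centered with $\|X\|\le1$, then $\mathbb E\cosh\|S+X\|\le\exp(\mathbb E\|X\|^2)\cosh\|S\|$.*

This follows from Taylor's formula, because the second derivative of $t\mapsto\cosh\|S+tX\|$ on $[0,1]$ is at most $\|X\|^2\exp(t)\cosh\|S\|$.

**Fact 2.6** (Ball, Carlen and Lieb [3]). *Let $q\ge2$ and $\|\cdot\|_*=\|\cdot\|_{q/(q-1)}$. Then $\frac{q-1}2\|P\|_*^2$ is $1$-strongly convex with respect to $\|\cdot\|_*$.*

## 3 LinkSGD for Non-Strongly Convex Objectives

By translating and rescaling, we take $x_0=0$ and $D=1$, except in theorem statements. Let $a_k=k/T$ and $A_k=\sum_{t\le k}a_t$.

---
**Algorithm 1** `LinkSGD`

**Input:** horizon $T$, trimming radius $\lambda$, step parameter $\kappa$, and a link test.

Set $z_0=x_0$, and let $(U_1,E_1)$ be the complete graph on $[m]$. For $k=1,\dots,T$:

1. **Query** all $m$ machines at $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$.
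2. **Trim.** Choose as center a report within $2\lambda$ of more than $m/2$ reports (any report, if there is none). Replace every report farther than $4\lambda$ from the center by the center. Call the results $g_{k,i}$.
3. **Step.** With $\hat g_k=\frac1{|U_k|}\sum_{i\in U_k}g_{k,i}$ and $\Pi_{\mathcal X}$ the Euclidean projection, set
$$z_k=\Pi_{\mathcal X}(z_{k-1}-a_k\hat g_k/\kappa),\qquad x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k.$$
4. **Test.** Let $w_k=\frac{a_km}{2|U_k|}$. For $e=\{i<j\}$, set $\Delta_{k,e}=w_k(g_{k,i}-g_{k,j})$ if $e\in E_k$, and $\Delta_{k,e}=0$ otherwise. Cut each link of $E_k$ that fails the test.
5. **Prune.** While some vertex has at most $m/2$ neighbors, counting itself, delete it and its links. The resulting graph is $(U_{k+1},E_{k+1})$.

**Output** $x_T$.

---

If the graph becomes empty, we freeze all iterates and set all later $w_k$ to zero. A nonempty $U_k$ has more than $m/2$ elements. Thus $w_k\in[0,1]$, and both $w_k$ and $U_k$ are $\mathcal F_{k-1}$-measurable. We always have $\|\Delta_{k,e}\|\le8\lambda$.

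**Claim 3.1.** *Suppose more than $m/2$ reports lie within $\lambda$ of $\nabla f(y_k)$. Then trimming leaves all such reports unchanged, and every $g_{k,i}$ lies within $7\lambda$ of $\nabla f(y_k)$.*

*Proof.* Each such report is a valid center. Any valid center is within $2\lambda$ of one of them, and hence within $3\lambda$ of $\nabla f(y_k)$. □

**High-Level Idea.** Step 3 is Lan's accelerated method [16]. Its accuracy depends on two quantities:
$$\mathsf{Error}=\sum_{k\le T}a_k\langle\hat g_k-\nabla f(y_k),x^*-z_k\rangle,\qquad Z_k=\sum_{t\le k}\|z_t-z_{t-1}\|^2.$$
It suffices to bound the first in terms of the second.

**Lemma 3.2.** *If $\kappa=2L/T+2G\sqrt T+2\rho$ and $\mathsf{Error}\le\rho(1+Z_T)$, then*
$$f(x_T)-f(x^*)\le\frac{2L}{T^2}+\frac{4G}{\sqrt T}+\frac{4\rho}T.$$

*Proof.* Let $r_k=\|z_k-z_{k-1}\|$. Then $\|x_k-y_k\|=a_kr_k/A_k$, and $a_k^2/A_k\le2/T$. By (2.1) and convexity,
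$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kf(x^*)+a_k\langle\nabla f(y_k),z_k-x^*\rangle+\tfrac LTr_k^2+2Gr_k.$$
The projection gives $a_k\langle\hat g_k,z_k-x^*\rangle\le\frac\kappa2(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-r_k^2)$. Summing over $k$ and using $2\sum_kr_k\le\sqrt T(1+Z_T)$, we obtain
$$A_T(f(x_T)-f(x^*))\le\tfrac\kappa2(1-Z_T)+\tfrac LTZ_T+(\rho+G\sqrt T)(1+Z_T)=\tfrac LT+2G\sqrt T+2\rho.$$
Finally, $A_T\ge T/2$. □

Define the predictable linear map $\Phi_k(v)=(v,\ \langle v,z_{k-1}\rangle,\ \mathbf e_k\otimes v)$, where $\mathbf e_k$ is the $k$-th basis vector of $\mathbb R^T$. It satisfies $\|\Phi_k(v)\|\le2\|v\|$. Pairing with the vector $(x^*,-1,(z_{k-1}-z_k)_k)$ shows that, for any $v_1,\dots,v_T$,
$$\Big|\sum_k\langle v_k,x^*-z_k\rangle\Big|\le\sqrt{2+Z_T}\,\Big\|\sum_k\Phi_k(v_k)\Big\|.\tag{3.1}$$

**The Spectral Test.** Until Section 3.4, we work under Assumption 2.1, with $b\ge1$ and $\lambda=V$. For a large absolute constant $C_0\ge100$, set
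$$\ell=\log\frac{6mT}\delta,\qquad q=1+\log(2m),\qquad s_0=\sigma\sqrt T+V+\frac{V\sqrt{mT}}b,\qquad s=C_0\ell^2s_0,$$
$$K=512/\gamma^2,\qquad\Lambda=mbs^2,\qquad\nu=(4K+10)\Lambda.$$
A matrix $N$ of rank at most $2m$ satisfies $\|N\|_q\le3\|N\|$. We will also use
$$\sigma\sqrt T\le s_0,\qquad V\le s_0,\qquad mTV^2\le b^2s_0^2,\qquad TV^2\le bs_0^2.\tag{3.2}$$

For each link define
$$R_{k,e}=\sum_{t\le k}\Delta_{t,e},\qquad Q_{k,e}=\sum_{t\le k}\Delta_{t,e}\Delta_{t,e}^\top,\qquad Y_{k,e}=R_{k-1,e}\Delta_{k,e}^\top+\Delta_{k,e}R_{k-1,e}^\top.$$
Then $\sum_{t\le k}Y_{t,e}=R_{k,e}R_{k,e}^\top-Q_{k,e}$. Before cutting links in iteration $k$, the master computes
$$H_k=\sum_{t<k}\sum_{e\in E_{t+1}}Y_{t,e}+\sum_{e\in E_k}Y_{k,e},\qquad P_k=\operatorname*{arg\,max}_{P=P^\top,\ \|P\|_*\le1}\Big\{\langle H_k,P\rangle-\frac{\nu(q-1)}2\|P\|_*^2\Big\}.$$
Thus $H_k$ omits the final increment of every link that has already left the graph. The matrix $P_k$ can be read off from an eigendecomposition of $H_k$, and $\|P_k\|_F\le1$.

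Put $H_0=P_0=0$ and $M_k=\sum_{t\le k}\|P_t-P_{t-1}\|_*^2$. A link $e\in E_k$ passes the test if all three conditions hold:

- (T1) $\|Q_{k,e}\|\le s^2$.
- (T2) $\big|\sum_{t\le k}\langle\Delta_{t,e},z_t\rangle\big|\le Ks(1+Z_k)$.
- (T3) $\sum_{t\le k}\langle Y_{t,e},P_t\rangle\le Ks^2(1+M_k)$.

### 3.1 Concentration Lemmas

A link is *good* if both of its ends are good. Coloring $\{i,j\}$ by $i+j \bmod m$ splits the good links into at most $m$ matchings, which we call *classes*. The good machines themselves form one more class. An *item* is a member of a class. A *batch* is a set of at most $b$ items from one class.

For an item $e$, let $\Delta^0_{k,e}=w_k(\zeta_{k,i}-\zeta_{k,j})$ if $e=\{i<j\}$, and $\Delta^0_{k,e}=w_k\zeta_{k,i}$ if $e=i$. This definition applies whether or not $e$ is still in the graph. Define $R^0,Q^0,Y^0$ from $\Delta^0$ as above. By Claim 3.1, they agree with $R,Q,Y$ on a good link while that link is present.

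**Lemma 3.3.** *With probability at least $1-\delta/2$, the following hold for every $k\le T$, item $e$, batch $J$ and class $\mathcal C$.*

(a) $\big\|\sum_{e\in J}R^0_{k,e}R^{0\top}_{k,e}\big\|\le bs^2$, $\ \|Q^0_{k,e}\|\le s^2$, *and* $|\langle R^0_{k,e},x^*\rangle|\le s$.

(b) $\sum_{e\in J}\max_{n\le k}\big|\sum_{t\le n}\langle\Delta^0_{t,e},z_t\rangle\big|\le bs\sqrt{1+Z_k}$.

(c) $\sum_{e\in J}\max_{n\le k}\big|\sum_{t\le n}\langle Y^0_{t,e},P_t\rangle\big|\le bs^2\sqrt{1+M_k}$.

(d) $\big\|\sum_{e\in\mathcal C}\sum_{t\le k}Y^0_{t,e}\big\|\le bs^2$ *and* $\big|\sum_{e\in\mathcal C}\sum_{t\le k}\langle Y^0_{t,e},P_t\rangle\big|\le bs^2\sqrt{1+M_k}$.

*Proof.* We drop the superscript $0$ in this proof. Given $\mathcal F_{t-1}$, the vectors $\Delta_{t,e}$ in one class are independent and centered. They have norm at most $2V$ and covariance at most $2\sigma^2I$. Revealing them one at a time produces martingale differences. Unless stated otherwise, we apply tail bounds with $x$ a large multiple of $\ell$, which permits a union bound over $\mathrm{poly}(m,T)$ events.

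**(a)** There are at most $(m+1)(2m)^j$ batches of size $j$ with a sign attached to each item. Apply Lemma 2.3 to each, with $v=2jTV^2$, $v'=2jT\sigma^2$, and $x$ a large multiple of $j\ell$. Uniformly over signed batches and over $k$,
$$\Big\|\sum_{e\in J}\pm R_{k,e}\Big\|\lesssim V\sqrt{jT}+j\ell(\sigma\sqrt T+V)\lesssim\ell s_0\sqrt{jb},\qquad j=|J|.$$
For a unit vector $u$, the $j$-th largest value of $|\langle R_{k,e},u\rangle|$ in a batch is therefore $O(\ell s_0\sqrt{b/j})$. Summing the squares, and separately using the case $j=1$, gives
$$\Big\|\sum_{e\in J}R_{k,e}R_{k,e}^\top\Big\|\le\Gamma:=C\ell^3bs_0^2,\qquad\|R_{k,e}\|\le C\ell V\sqrt T\tag{3.3}$$
for an absolute constant $C$. Freedman's inequality gives $|\langle R_{k,e},x^*\rangle|\lesssim\ell s_0$.

Next take any fixed collection of $n$ increments from one class. Apply Lemma 2.4 to their centered outer products, with $c=8V^2$ and $v=8nV^2\sigma^2$. With probability at least $1-\exp(-x)$,
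$$\Big\|\sum\Delta\Delta^\top\Big\|\lesssim n\sigma^2+V^2(x+\log(8n)).\tag{3.4}$$
In particular $\|Q_{k,e}\|\le\|Q_{T,e}\|\lesssim\ell s_0^2$.

**(b)** Let $\eta_{t,J}=\|\sum_{e\in J}\Delta_{t,e}\Delta_{t,e}^\top\|$. By (3.4), given $\mathcal F_{t-1}$, the variable
$$\big(\eta_{t,J}-C'(b\sigma^2+\ell V^2)\big)/(C'V^2)$$
is stochastically dominated by a standard exponential, for an absolute constant $C'$. The sum of these variables over $t$ has moment generating function at most $2^T$ at the point $1/2$. A union bound over at most $(m+1)^{b+1}$ batches gives
$$\sum_t\eta_{t,J}\lesssim Tb\sigma^2+\ell TV^2+\ell bV^2\lesssim\ell bs_0^2.\tag{3.5}$$

Write $z_t=z_{t-1}+(z_t-z_{t-1})$. By Freedman's inequality, the first part contributes $O(\ell s_0)$ per item to the left side of (b). The second part contributes in total at most
$$\sum_{t\le k}\sqrt{b\,\eta_{t,J}}\,\|z_t-z_{t-1}\|\lesssim\sqrt\ell\,bs_0\sqrt{Z_k}.$$

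In the martingales below, we replace the increments of iteration $t$ by zero unless (3.3) holds for all batches and items at time $t-1$. This change is predictable, and it has no effect on the event already obtained.

**(c)** Write $P_t=P_{t-1}+(P_t-P_{t-1})$. For any signs, $\sum_{e\in J}\pm Y_{t,e}$ has rank at most $2m$ and norm at most $2\sqrt{\Gamma\eta_{t,J}}$. By (3.5), the second part contributes at most
$$6\sum_{t\le k}\sqrt{\Gamma\eta_{t,J}}\,\|P_t-P_{t-1}\|_*\lesssim\ell^2bs_0^2\sqrt{M_k}.$$

For the first part, $\langle Y_{t,e},P_{t-1}\rangle=2\langle\Delta_{t,e},c_{t,e}\rangle$, where $c_{t,e}=P_{t-1}R_{t-1,e}$ is predictable. Since $\|P_{t-1}\|_F\le1$, every batch satisfies $\sum_e\|c_{t,e}\|^2\le\Gamma$.

Call $(t,e)$ *heavy* if $\|c_{t,e}\|^2>\Gamma/b$. In each iteration a class has fewer than $b$ heavy items. They therefore form a batch, and their values of $\|c_{t,e}\|^2$ sum to at most $\Gamma$. By Freedman's inequality, the terms that are not heavy contribute $O(\ell s_0\sqrt{\Gamma/b})$ per item.

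For the heavy terms, form a vector $B$ with one coordinate for each item $e$ of the class and each dyadic interval $I\subseteq[T]$:
$$B_{e,I}=\sum_{t\in I}\langle\Delta_{t,e},c_{t,e}\rangle\,\mathbf 1\{(t,e)\text{ is heavy}\}.$$
Each $t$ lies in $O(\ell)$ dyadic intervals. So Lemma 2.3 applies with $c\lesssim V\sqrt{\ell\Gamma}$ and $v=v'\lesssim\ell T\sigma^2\Gamma$, and gives $\|B\|\lesssim\ell^{3/2}s_0\sqrt\Gamma$.

Each prefix $[n]$ is a disjoint union of $O(\ell)$ dyadic intervals. By Cauchy–Schwarz, the heavy terms contribute $O(\sqrt{\ell b}\,\|B\|)$. The first part therefore totals $O(\ell^{7/2}bs_0^2)$.

**(d)** A class is a union of at most $2m/b$ batches, so $\|\sum_{e\in\mathcal C}R_{t-1,e}R_{t-1,e}^\top\|\lesssim\ell^3ms_0^2$. For any vectors $R,\Delta$,
$$(R\Delta^\top+\Delta R^\top)^2\preceq2\|\Delta\|^2RR^\top+2\|R\|^2\Delta\Delta^\top.$$
Together with (3.2) and (3.3), this yields
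$$\Big\|\sum_{e\in\mathcal C}\mathbb E_{t-1}Y_{t,e}^2\Big\|\lesssim\ell^3mV^2s_0^2\le\frac{\ell^3b^2s_0^4}T,\qquad\|Y_{t,e}\|_F\lesssim\ell V^2\sqrt T\le\frac{\ell bs_0^2}{\sqrt T}.$$
Let $Y_t=\sum_{e\in\mathcal C}Y_{t,e}$. Lemma 2.4 gives both $\|Y_t\|\lesssim\ell^2bs_0^2/\sqrt T$ and $\|\sum_{t\le k}Y_t\|\lesssim\ell^2bs_0^2$.

The scalar martingale with increments $\langle Y_{t,e},P_{t-1}\rangle$ has total conditional variance $O(T\sigma^2\ell^3ms_0^2)=O(\ell^3b^2s_0^4)$. Its increments are at most $\|Y_{t,e}\|_F$, so it is $O(\ell^2bs_0^2)$ by Freedman's inequality. Finally, $Y_t$ has rank at most $2m$, so
$$\sum_{t\le k}|\langle Y_t,P_t-P_{t-1}\rangle|\le3\sum_{t\le k}\|Y_t\|\,\|P_t-P_{t-1}\|_*\lesssim\ell^2bs_0^2\sqrt{M_k}.$$

None of the implied constants depends on $C_0$. Taking $C_0$ large proves all four parts. □

### 3.2 Bounding the Error Term

Assume the event of Lemma 3.3. Let $\mathcal W$ be the set of links that have a Byzantine end or are missing from $E_{T+1}$.

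**Lemma 3.4.** *The graph never becomes empty, and $|\mathcal W|\le2mb$.*

*Proof.* By Lemma 3.3(a), no good link fails (T1).

Fix a batch of links. Consider its members that fail (T2) in an iteration $k$ with $4^j\le1+Z_k<4^{j+1}$. Apply Lemma 3.3(b) at the latest such iteration. It shows that there are at most $bs2^{j+1}/(Ks4^j)$ of them. Summing over $j\ge0$ gives at most $4b/K$ failures. Part (c) gives the same bound for (T3).

Every batch thus contains at most $8b/K<b$ links that ever fail. A class cannot contain $b$ such links, since they would form a batch. So the failing links of a class form a single batch, and there are at most $8b/K$ of them. In total, at most $8mb/K$ good links fail.

Call a good machine *damaged* if more than $\gamma m/8$ of its good links fail. There are at most $128b/(K\gamma)=\gamma b/4\le\gamma m/8$ damaged machines. Consider the first undamaged machine to be deleted. At that moment its number of neighbors, counting itself, is at least
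$$\frac{(1+\gamma)m}2-\frac{\gamma m}8-\frac{\gamma m}8>\frac m2,$$
a contradiction. So all undamaged machines survive, and $|\mathcal W|\le mb+8mb/K+\gamma mb/4\le2mb$. □

The next lemma says that the links in $\mathcal W$ cannot drift far together in any direction.

**Lemma 3.5.** *The quantity $\Omega=\max_k\big\|\sum_{e\in\mathcal W}R_{k,e}R_{k,e}^\top\big\|$ satisfies $\Omega\lesssim Kq\Lambda$.*

*Proof.* Links outside $\mathcal W$ are good and always present. A sum over them equals the corresponding sum of $Y^0$ over all link classes, minus the sum over the good links in $\mathcal W$. The latter links split into at most $m+|\mathcal W|/b\le3m$ batches. Parts (a), (c) and (d) of Lemma 3.3 therefore give
$$\Big\|\sum_{e\notin\mathcal W}\sum_{t\le k}Y_{t,e}\Big\|\le4\Lambda,\qquad\sum_{e\notin\mathcal W}\sum_{t\le k}\langle Y_{t,e},P_t\rangle\le4\Lambda(1+M_k).\tag{3.6}$$
We now bound $\lambda_{\max}(H_k)$ from both sides.

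*Upper bound.* Let $\Psi_k$ be the maximum value in the definition of $P_k$. Then $\Psi_0=0$, and choosing $P$ of rank one gives $\Psi_k\ge\lambda_{\max}(H_k)-\nu q/2$. Fact 2.6 and the optimality of $P_{t-1}$ give
$$\Psi_t\le\Psi_{t-1}+\langle H_t-H_{t-1},P_t\rangle-\tfrac\nu2\|P_t-P_{t-1}\|_*^2.$$
Let $F_t=\sum_{e\in E_{t+1}}Y_{t,e}$ and $N_t=\sum_{e\in E_t\setminus E_{t+1}}Y_{t,e}$, with $N_0=0$. Then $H_t-H_{t-1}=F_t+N_t-N_{t-1}$. Summing by parts,
$$\lambda_{\max}(H_k)\le\frac{\nu q}2-\frac\nu2M_k+\sum_{t\le k}\langle F_t,P_t\rangle+\langle N_k,P_k\rangle+\sum_{t<k}\langle N_t,P_t-P_{t+1}\rangle.\tag{3.7}$$

A link's contribution to $\sum_{t\le k}\langle F_t,P_t\rangle$ is either zero or its (T3) statistic in an iteration, no later than $k$, in which it passed. We use this for $e\in\mathcal W$, and (3.6) for the other links. The sum is at most $(2K+4)\Lambda(1+M_k)$.

All links occurring in $N_t$ belong to $\mathcal W$, so
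$$\|N_t\|\le16V\sqrt{\Omega\,|E_t\setminus E_{t+1}|}.$$
The vectors $\Delta_{t,e}$ lie in the span of $m$ reports, so $N_t$ has rank at most $2m$. Each link leaves at most once, and $s\ge100V$. Hence $\sum_t\|N_t\|_q^2\le48^2V^2\Omega\cdot2mb\le\Omega\Lambda$.

By Cauchy–Schwarz, the last two terms of (3.7) total at most $\sqrt{\Omega\Lambda(1+M_k)}\le\Omega/4+\Lambda(1+M_k)$. By the choice of $\nu$, the terms in $M_k$ cancel, and
$$\lambda_{\max}(H_k)\le\nu(q+1)/2+\Omega/4.$$

*Lower bound.* A link $e$ contributes $R_{n,e}R_{n,e}^\top-Q_{n,e}$ to $H_k$. Here $n=k$ if $e\in E_k$. Otherwise, $n$ is one less than the last iteration in which $e$ was present.

In both cases $\|R_{k,e}-R_{n,e}\|\le8V$, and (T1) gives $\|Q_{n,e}\|\le s^2+64V^2$. The contribution is therefore $\succeq\frac12R_{k,e}R_{k,e}^\top-2s^2I$. Sum this over $\mathcal W$, add the other links using (3.6), and choose $k$ attaining $\Omega$. We get $\lambda_{\max}(H_k)\ge\Omega/2-8\Lambda$.

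Comparing the two bounds gives $\Omega\le2\nu(q+1)+32\Lambda$. □

**Lemma 3.6.** *There is an absolute constant $C_1$ such that, for every $\kappa>0$, with probability at least $1-\delta$,*
$$\mathsf{Error}\le\rho(1+Z_T),\qquad\text{where }\rho=C_1\gamma^{-2}\sqrt q\,\alpha s.$$

*Proof.* Let $u_{k,i}=w_k(g_{k,i}-\nabla f(y_k))$. Let $\tau_i$ be the last iteration $k\le T$ with $i\in U_k$. Then
$$\mathsf{Error}=\frac2m\sum_i\sum_{k\le\tau_i}\langle u_{k,i},x^*-z_k\rangle.\tag{3.8}$$

Since $U_k$ is predictable, $\sum_k\sum_{i\in U_k\cap\mathsf{good}}\Phi_k(u_{k,i})$ is a martingale sum. By Lemma 2.3, with probability at least $1-\delta/2$, its norm is $O(V\sqrt{mT\ell}+V\ell)=O(bs)$. By (3.1), good machines contribute $O(bs(1+Z_T))$ to the double sum in (3.8).

For a good machine $j$, let $h_j=\max_n|\sum_{k\le n}\langle u_{k,j},x^*-z_k\rangle|$. Applying Lemma 3.3(a) and (b) to the class of machines gives $\sum_jh_j\le3ms(1+Z_T)$.

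Now let $i$ be Byzantine. In $E_{\tau_i}$ it has more than $m/2-b=\gamma m/2$ good neighbors. For each such neighbor $j$, the link $e=\{i,j\}$ is present in exactly the iterations $1,\dots,\tau_i$. It passed (T2) in every iteration before $\tau_i$. Therefore
$$\Big|\sum_{k\le\tau_i}\langle u_{k,i},x^*-z_k\rangle\Big|\le h_j+|\langle R_{T,e},x^*\rangle|+Ks(1+Z_T)+8V.$$
Average over these neighbors and sum over $i$. Each link is used at most once, and $\sum_{e\in\mathcal W}|\langle R_{T,e},x^*\rangle|\le\sqrt{|\mathcal W|\Omega}$. By Lemmas 3.4 and 3.5, the Byzantine machines contribute at most
$$\frac2{\gamma m}\Big(3bms(1+Z_T)+\sqrt{2mb\,\Omega}\Big)+b(K+1)s(1+Z_T)\lesssim\gamma^{-2}\sqrt q\,bs(1+Z_T).\qquad\square$$

### 3.3 Smooth and Nonsmooth Cases

**Theorem 3.7.** *Suppose (2.1) and Assumption 2.1 hold, and $1\le\alpha m<m/2$. Run* `LinkSGD` *with the spectral test, with $\rho$ from Lemma 3.6 and $\kappa$ from Lemma 3.2. With probability at least $1-\delta$,*
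$$f(x_T)-f(x^*)\le\frac{2LD^2}{T^2}+\frac{4GD}{\sqrt T}+O\Big(\frac{\log^{5/2}(6mT/\delta)}{\gamma^2}\Big)\cdot D\Big(\frac V{\sqrt{mT}}+\frac{\alpha\sigma}{\sqrt T}+\frac{\alpha V}T\Big).$$

*Proof.* Combine Lemmas 3.2 and 3.6. We have $q\le\ell$ and $\alpha s_0=\alpha\sigma\sqrt T+\alpha V+V\sqrt{T/m}$. Undoing the rescaling multiplies $L$ by $D^2$, and each of $G,V,\sigma$ by $D$. □

### 3.4 Removing Logarithms and Allowing Unbounded Noise

We now allow $b=0$ and choose $s$ and $\lambda$ afresh. A link $e$ passes the **norm test** in iteration $k$ if
$$\Big\|\sum_{t\le k}\Phi_t(\Delta_{t,e})\Big\|\le2s.$$
This requires storing one vector in $\mathbb R^d$ and two scalars per link. The first two components of $\Phi_t$ give pairwise versions of the two statistics used in [1]. Let
$$\ell_0=\log\frac6\delta,\qquad\mathcal R=\sqrt{\frac{\ell_0}{\gamma mT}}+\alpha\sqrt{\frac{\log(2/\gamma)}T}.$$

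**Theorem 3.8.** *Suppose (2.1) holds and $0\le\alpha<1/2$. With the norm test and the parameters given in the proof,* `LinkSGD` *satisfies the following with probability at least $1-\delta$.*

(a) *Under Assumption 2.1,*
$$f(x_T)-f(x^*)\lesssim\frac{LD^2}{T^2}+\frac{GD}{\sqrt T}+DV\min\{1,\mathcal R\}.$$

(b) *Under Assumption 2.2, if $m\ge8\ell_0/\gamma$, then for a constant $C_\gamma$ depending only on $\gamma$,*
$$f(x_T)-f(x^*)\lesssim\frac{LD^2}{T^2}+\frac{GD}{\sqrt T}+C_\gamma DV\Big(\mathcal R+\big(\tfrac\alpha T\big)^{1-1/p}\Big).$$

*Proof.* In (a), take $\lambda=V$. In (b), take $\alpha'=\gamma(\alpha+\ell_0/m)/16$ and $\lambda=V(T/\alpha')^{1/p}$. In both cases set
$$K_0=\log(24/\gamma)+4\ell_0/(\gamma m),\qquad s=4V\sqrt{TK_0}+8\lambda K_0.$$

*Long samples.* Call a good sample *long* if $\|\zeta_{k,i}\|>\lambda$, and let $N$ count the long samples. In (a), $N=0$. In (b), each sample is long with conditional probability at most $\alpha'/T$, so $\mathbb E\exp(N)\le\exp(2\alpha'm)$. With probability at least $1-\exp(-\ell_0)$,
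$$N\le2\alpha'm+\ell_0\le\gamma m/4.$$

Let $\beta_k$ be the conditional mean of $\zeta_{k,i}\mathbf 1\{\|\zeta_{k,i}\|\le\lambda\}$. It is the same for all good $i$. In (a) it vanishes. In (b), $\|\beta_k\|\le V^p/\lambda^{p-1}=\lambda\alpha'/T$. Put $\bar\zeta_{k,i}=\zeta_{k,i}\mathbf 1\{\|\zeta_{k,i}\|\le\lambda\}-\beta_k$.

*A majority survives.* The martingale $S_{k,i}=\sum_{t\le k}\Phi_t(w_t\bar\zeta_{t,i})$ has increments of norm at most $4\lambda$ and conditional second moment at most $4V^2$. Call $i$ *atypical* if $\max_k\|S_{k,i}\|>s$.

Fix $j=\lceil\gamma m/4\rceil$ good machines, and stop each of their martingales when its norm first exceeds $s$. Let $\theta=\min\{1/(4\lambda),\sqrt{K_0/T}/(2V)\}$. By Fact 2.5 and conditional independence, the product of the $j$ stopped values $\cosh(\theta\|S_{T,i}\|)$ has expectation at most $\exp(4j\theta^2TV^2)\le\exp(jK_0)$.

Since $\theta s\ge2K_0$, all $j$ machines are atypical with probability at most $(2\exp(-K_0))^j$. There are at most $(12/\gamma)^j$ choices of the $j$ machines. So with probability at least $1-\exp(-\ell_0)$, fewer than $\gamma m/4$ machines are atypical.

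Call a good machine *regular* if it is not atypical and has no long sample. On the two events above, more than $m/2$ machines are regular. Claim 3.1 then applies in every iteration. Links between regular machines always pass, so no regular machine is deleted.

*The error.* Put $u_{k,i}=w_k(g_{k,i}-\nabla f(y_k)-\beta_k)$, which has norm at most $8\lambda$. Identity (3.8) holds up to an additive term of size at most $2\sum_k\|\beta_k\|$.

A Byzantine machine $i$ has a regular neighbor in $E_{\tau_i}$, and their link passed all tests before iteration $\tau_i$. Hence
$$\Big\|\sum_{k\le\tau_i}\Phi_k(u_{k,i})\Big\|\le3s+16\lambda.$$

For the good machines, the sum $\sum_k\sum_{i\in U_k\cap\mathsf{good}}\Phi_k(u_{k,i})$ differs by at most $14\lambda N$ from the same sum with $w_k\bar\zeta_{k,i}$ in place of $u_{k,i}$. The latter is a martingale sum. By Lemma 2.3, its norm is $O(V\sqrt{mT\ell_0}+\lambda\ell_0)$ with probability at least $1-4\exp(-\ell_0)$.

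By (3.1), with probability at least $1-\delta$ we have $\mathsf{Error}\le\rho(1+Z_T)$, where
$$\rho=C\Big(\alpha s+V\sqrt{T\ell_0/m}+\lambda(\alpha+\ell_0/m)\Big)$$
and $C$ is an absolute constant. Choose $\kappa$ as in Lemma 3.2. It remains to bound $\rho/T$.

In (a), $\rho/T\lesssim V(\mathcal R+\mathcal R^2)$. Here we use that $\alpha\log(2/\gamma)/T$ is $O(\mathcal R)$ for $\alpha\le1/4$, and is at most $4\mathcal R^2$ otherwise. This proves (a) when $\mathcal R\le1$. When $\mathcal R>1$, use $s=\infty$ and $\rho=14VT$ instead, which is valid by Claim 3.1.

In (b), $K_0\le\log(24/\gamma)+1$. So $\rho/T\le C_\gamma V\big(\mathcal R+((\alpha+\ell_0/m)/T)^{1-1/p}\big)$. Finally, $(\ell_0/(mT))^{1-1/p}\le\mathcal R$, because $\ell_0\le m$ and $p\ge2$. □

## 4 LinkSGD for Strongly Convex Objectives

Now let $f$ be $\mu$-strongly convex. The set $\mathcal X$ may be unbounded, provided that $\|x_0-x^*\|\le D$. We use restarts, as in [1, Section 4].

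**Theorem 4.1.** *Suppose (2.1) and Assumption 2.1 hold, and $\varepsilon\le\mu D^2/8$. Let*
$$T_0=\Big(1+\sqrt{L/\mu}\Big)\log\frac{\mu D^2}\varepsilon+\frac{G^2}{\mu\varepsilon}.$$
*With probability at least $1-\delta$, restarted* `LinkSGD` *with the norm test reaches error $\varepsilon$ within*
$$O\Big(T_0+\frac{V^2}{\mu\varepsilon}\Big(\frac{\ell_0}{\gamma m}+\alpha^2\log\frac2\gamma\Big)\Big)$$
*iterations. If $b\ge1$ and $\gamma=\Omega(1)$, the spectral test achieves the same within*
$$O(T_0)+\widetilde O\Big(\frac{V^2}{m\mu\varepsilon}+\frac{\alpha^2\sigma^2}{\mu\varepsilon}+\frac{\alpha V}{\sqrt{\mu\varepsilon}}\Big)$$
*iterations.*

*Proof.* Epoch $j=0,1,\dots$ starts at a point within $D_j=2^{-j}D$ of $x^*$. It runs `LinkSGD` on the part of $\mathcal X$ within $D_j$ of that point, with target error $\varepsilon_j=\mu D_j^2/8$. By strong convexity, the output is within $D_{j+1}$ of $x^*$.

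Stop after the first epoch $J$ with $\varepsilon_J\le\varepsilon$. Give epoch $j$ failure probability $\delta2^{-(J-j+1)}$. Theorems 3.8(a) and 3.7 give the epoch lengths, after substituting $D_j^2=8\varepsilon_j/\mu$.

Each epoch spends $O(1+\sqrt{L/\mu})$ iterations on rounding and the smoothness term. All other terms scale with $1/\varepsilon_j$ or $1/\sqrt{\varepsilon_j}$, and $\varepsilon_j>4^{J-j-1}\varepsilon$. They sum geometrically, even after $O(J-j+1)$ is added to the confidence logarithm. □

## 5 Lower Bounds in Byzantine Stochastic Optimization

Without noise, an iteration reveals a single gradient. In sufficiently high dimension, any algorithm making $T$ such queries, even a randomized one, has worst-case error $\Omega(LD^2/T^2)$ on $L$-smooth convex functions and $\Omega(GD/\sqrt T)$ on $G$-Lipschitz ones; see [22].

The remaining terms already arise for linear objectives, even if every machine may reveal all $T$ of its samples. We use standard testing arguments, including the mixture construction of [5]. A similar two-point reduction appears in [1].

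**Theorem 5.1.** *Let $\delta\le1/10$, and let $\mathcal X$ be the ball of radius $D$ in $\mathbb R^d$.*

(a) *Let $d\ge V^2/\sigma^2$. Suppose an algorithm has error below $\varepsilon$ with probability at least $1-\delta$, for every linear instance satisfying Assumption 2.1 and every adversary. Then*
$$\frac\varepsilon D\gtrsim\frac V{\sqrt{mT}}+\sigma\min\{1,\mathcal R\}+\min\Big\{\frac{\alpha V}T,\ \sigma\sqrt{\frac\alpha T}\Big\}.$$

(b) *If it has this guarantee under Assumption 2.2, then for every $d\ge1$,*
$$\frac\varepsilon D\gtrsim V\min\{1,\mathcal R\}+V\Big(\frac\alpha T\Big)^{1-1/p}.$$

*Proof.* It suffices to prove each term separately.

**Two hypotheses.** Let the stochastic gradient lie along the first axis, with law $\mathcal D_+$ or $\mathcal D_-$, of mean $h$ or $-h$. An output with error below $Dh$ identifies the sign.

Let $\tau$ be the total variation distance between $\mathcal D_+^T$ and $\mathcal D_-^T$. If $\tau\le\eta/(1-\eta)$, then the measure $(1-\eta)\max(\mathcal D_+^T,\mathcal D_-^T)$ has mass at most one. So there are laws $\mathcal N_\pm$ with
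$$(1-\eta)\mathcal D_+^T+\eta\mathcal N_+=(1-\eta)\mathcal D_-^T+\eta\mathcal N_-.$$
Corrupt each machine independently with probability $\eta$, and let corrupted machines draw their streams from $\mathcal N_\pm$. The two hypotheses then produce the same observations in distribution.

Call $\eta$ *admissible* if $\Pr[\mathrm{Bin}(m,\eta)>b]\le1/10$. For admissible $\eta$, some sign and some fixed set of at most $b$ corrupted machines force error at least $Dh$ with probability at least $2/5$. Hence $\varepsilon\ge Dh$.

By Markov's inequality, $\eta=\alpha/10$ is admissible. If $\gamma\le10^{-6}$, then $\eta=\frac12-3\sqrt\gamma$ is also admissible. Indeed, $\gamma m\ge1$ gives $b-\eta m\ge2\sqrt m$, and Chebyshev's inequality applies.

**Biased coins.** Let $\mathcal D_\pm$ be supported on $\{-\sigma/2,\sigma/2\}$, with means $\pm\sigma\theta/2$, where $\theta\le1/2$. Assumption 2.1 holds, and $\mathrm{KL}(\mathcal D_+\|\mathcal D_-)\le3\theta^2$. We get $\varepsilon\ge D\sigma\theta/2$ for each of the following choices.

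- Take $\theta=\alpha/(20\sqrt T)$. Pinsker's inequality gives $\tau\le\alpha/10$.
- If $\gamma\le10^{-6}$, take $\theta=\min\{\frac12,\sqrt{\log(1/\gamma)/(12T)}\}$. The Bretagnolle–Huber inequality gives $1-\tau\ge\frac12\exp(-3T\theta^2)\ge12\sqrt\gamma$. This implies $\tau\le\eta/(1-\eta)$ for $\eta=\frac12-3\sqrt\gamma$.
- Take $\theta=\min\{\frac12,\frac13\sqrt{\log(1/\delta)/(\gamma mT)}\}$ and use a different adversary. A fixed group of $b$ machines always samples from $\mathcal D_+$, and another always samples from $\mathcal D_-$. Only the remaining $\gamma m$ machines carry information. By Bretagnolle–Huber, every test errs under some sign with probability at least $\frac14\exp(-3\gamma mT\theta^2)\ge\frac14\delta^{1/3}>\delta$.

Together these give the term $\sigma\min\{1,\mathcal R\}$ in (a). Taking $\sigma=V$ gives the first term in (b).

**Rare jumps.** Suppose $\alpha>0$, and let $\pi=\alpha/(10T)$. Let $\mathcal D_\pm$ take the value $\pm\lambda$ with probability $\pi$, and $0$ otherwise. Then $h=\pi\lambda$ and $\tau\le\alpha/10$. The centered noise has magnitude at most $\lambda$, and $p$-th absolute moment at most $\pi\lambda^p$ for every $p\ge2$.

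The choice $\lambda=\min\{V,\sigma/\sqrt\pi\}$ gives the last term in (a). The choice $\lambda=V\pi^{-1/p}$ gives the last term in (b).

**Sampling error.** Let all machines be honest. Put $r=\lceil V^2/\sigma^2\rceil$ and $\theta=1/(20\sqrt{mT})$, and draw $\omega$ uniformly from $\{\pm1\}^r$. The first $r$ coordinates of the stochastic gradient are $V/(2\sqrt r)$ times independent signs with means $\theta\omega_j$. The other coordinates vanish. Assumption 2.1 holds, and $f(x)=\frac{V\theta}{2\sqrt r}\langle\omega,x\rangle$ has minimum $-DV\theta/2$.

By Pinsker's inequality, $\mathbb E\big|\mathbb E[\omega_j\mid\text{samples}]\big|\le1/16$ for each $j$. Hence $\mathbb E\big\|\mathbb E[\omega\mid\text{samples}]\big\|\le\sqrt r/4$, and every output $\hat x$ satisfies $\mathbb Ef(\hat x)\ge-DV\theta/8$.

The error divided by $DV\theta/2$ thus lies in $[0,2]$ and has mean at least $3/4$. It is therefore at least $1/10$ with probability above $1/3$. This gives the first term in (a). □

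For $\varepsilon\le D\sigma^2/V$, part (a) yields
$$T=\Omega\Big(\frac{D^2V^2}{m\varepsilon^2}+\frac{\alpha^2D^2\sigma^2}{\varepsilon^2}+\frac{\alpha DV}\varepsilon\Big),$$
which matches the statistical terms of Theorem 3.7 up to logarithms when $\gamma=\Omega(1)$. With $\sigma=V$, part (a) matches Theorem 3.8(a) up to an absolute constant. Part (b) matches Theorem 3.8(b) up to a constant depending on $\gamma$. This proves Theorem 3.
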